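# Shortest counterexamples for simple deterministic and LL(k) grammars in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The shortest word on which two simple deterministic grammars disagree can be exponentially long. We show that such a word can nevertheless be computed, in compressed form, in time polynomial in the size of the grammars alone. The algorithm extends to LL(k) grammars for every fixed $k$, provided that the grammars are $\varepsilon$-free or the alphabet is fixed. In particular, equivalence of these grammars is decidable in polynomial time. When the rules carry probabilities, the same algorithm decides whether two example distributions are equal, and otherwise finds a shortest word on which they differ.

**Keywords:** Equivalence query, Counterexample, Thickness, Simple deterministic language, LL(k) grammar

## 1. Introduction

The query learner of Tajima and Kikui (2014) needs counterexamples in two places. The teacher supplies one after each failed equivalence query, and the learner constructs words that separate pairs of its own hypotheses. The cost of comparing two grammars is measured there by their size and their *thickness*, the least $t$ such that every nonterminal generates a word of length at most $t$. The thickness can be exponential, and so can every counterexample. For instance, take the rules $A_i\to aA_{i-1}A_{i-1}$, with $A_0\to a$ in one grammar and $A_0\to b$ in the other. We ask whether the thickness is only the cost of *writing* a counterexample, or also a cost of *finding* one. In particular, can a shortest counterexample be found without paying for it?

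Equivalence of simple deterministic grammars is decidable (Korenjak and Hopcroft, 1966), and in time polynomial in size and thickness (Caucal, 1989; Wakatsuki and Tomita, 1991). Hirshfeld et al. (1996) removed the thickness from this bound; see Bastien et al. (2006) and Poças et al. (2024) for later work. We know of no algorithm that returns a shortest counterexample, or even its length, in polynomial time. For LL(k) grammars, equivalence is decidable (Rosenkrantz and Stearns, 1970; Olshansky and Pnueli, 1977), but we know of no polynomial time algorithm for $k\ge2$. For general probabilistic grammars, equality of distributions is as hard as multiplicity equivalence of context-free grammars (Forejt et al., 2014).

We give a deterministic algorithm that decides whether two $\varepsilon$-free LL(k) grammars of total size $n$ are equivalent and, if they are not, outputs a straight-line program for a shortest counterexample. It takes time $n^{O(k)}$ over any alphabet. Simple deterministic grammars are covered by $k=1$. With arbitrary $\varepsilon$-rules, the time is polynomial for fixed $k$ and a fixed alphabet. Rules may carry weights throughout.

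Several ingredients are inherited. Algorithms for simple grammars rest on unique factorization of prefix-free languages. The nonterminals of an LL(k) grammar need not be prefix-free, so we use power series instead, and prove a finite-precision version of their rigid factorization (Cohn, 1962). We propagate equalities as Hopcroft and Karp (1971) do for finite automata. The objects that we identify are positions in words, as for word equations with given lengths (Plandowski and Rytter, 1998). We handle exponentially many positions by the orbit counting algorithm of Agol et al. (2006).

## 2. Preliminaries

Words over $\Sigma$ are ordered first by length and then lexicographically. We write $k{:}w$ for the first $k$ letters of $w$, or for $w$ itself if it is shorter. Always $k\ge1$.

A *series* is a map $X:\Sigma^*\to\mathbb Q$. Series form a ring under pointwise addition and the product $(XY)(w)=\sum_{uv=w}X(u)Y(v)$. A series $X$ is invertible iff $X(\varepsilon)\ne0$. We call $w$ a *word of* $X$ if $X(w)\neq0$.

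For $X\ne0$, let $\mathrm{lead}(X)$ be its least word and $\mathrm{lc}(X)$ the coefficient of that word. The *norm* $\|X\|$ is the length of $\mathrm{lead}(X)$, and $M(X)$ is the set of words of $X$ of that length. Put $\|0\|=\infty$. For nonzero series,

$$\mathrm{lead}(XY)=\mathrm{lead}(X)\,\mathrm{lead}(Y),\qquad \mathrm{lc}(XY)=\mathrm{lc}(X)\,\mathrm{lc}(Y),\qquad M(XY)=M(X)M(Y).$$

In particular, nonzero factors can be cancelled. We write $X\propto Y$ for equality up to a nonzero scalar. The *residual* $\partial_uX$ is defined by $(\partial_uX)(w)=X(uw)$. It satisfies

$$\partial_u(XY)=(\partial_uX)\,Y\qquad\text{if }|u|\le\|X\|.\tag{1}$$

Let $G=(N,\Sigma,P,S)$ be a context-free grammar whose nonterminals are all reachable and live. For a string $\gamma$ of symbols, $L(\gamma)$ is its language and $\mathrm{First}(\gamma)=\{k{:}w\mid w\in L(\gamma)\}$. We call $G$ *$\varepsilon$-free* if it has no $\varepsilon$-rule, except possibly $S\to\varepsilon$ with $S$ on no right-hand side.

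A *configuration* is a pair reachable from $(\varepsilon,S)$ by expansions $(x,A\gamma)\vdash(x,\alpha\gamma)$, where $A\to\alpha$ is a rule, and shifts $(x,a\gamma)\vdash(xa,\gamma)$. Its second component is a *stack*. Every suffix of a stack is a stack. The stacks are generated from $\langle S\rangle$ by the left-linear rules $\langle Y\rangle\to Y\mid\varepsilon$, for each symbol $Y$, and $\langle A\rangle\to\langle Y\rangle\beta$, for each rule $A\to\alpha Y\beta$. So stacks and their prefixes can be recognized in polynomial time.

The grammar is *LL(k)* if $\mathrm{First}(\alpha\gamma)\cap\mathrm{First}(\beta\gamma)=\emptyset$ for every stack $A\gamma$ and all distinct rules $A\to\alpha$, $A\to\beta$. Such a grammar is unambiguous. A *simple deterministic grammar* (SDG) is an LL(1) grammar whose rules all have the form $A\to a\beta$ with $\beta\in N^*$.

Each rule has a positive rational *weight*, and the weight of a derivation is the product of the weights used. The series $[Y]$ gives each word the weight of its derivation from the symbol $Y$, or $0$ if there is none. We put $[Y_1\cdots Y_j]=[Y_1]\cdots[Y_j]$.

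A *counterexample* for two grammars with start symbols $S_1,S_2$ is a word of $[S_1]-[S_2]$. If all weights are $1$, this is a word generated by exactly one grammar. If the weights are rule probabilities, it is a word that has different probabilities in the two grammars.

**Lemma 1** *Let $(x,\gamma)$ be a configuration of an LL(k) grammar.*

*(a) If $xy\in L(S)$ and $k{:}y\in\mathrm{First}(\gamma)$, then $y\in L(\gamma)$.*

*(b) If $\gamma=\alpha\beta$, $u,uv\in L(\alpha)$, $v\ne\varepsilon$ and $y\in L(\beta)$, then $k{:}vy\notin\mathrm{First}(\beta)$.*

**Proof** (a) Take $y_0\in L(\gamma)$ with $k{:}y_0=k{:}y$. The parse of $xy_0$ passes through $(x,\gamma)$. Until then, the next $k$ letters are the same in $xy$ and in $xy_0$, so the LL(k) condition forces the same expansions in both parses.

(b) Otherwise (a), applied to the configuration $(xu,\beta)$, gives $vy\in L(\beta)$. Then $xuvy$ has two derivation trees. ■

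We prepare each grammar in two steps, both of which preserve the LL(k) property. First, we add a new start rule of weight $1$ that appends an endmarker, counted from now on as a letter of $\Sigma$. This makes $L(\gamma)$ prefix-free for every stack $\gamma$. Second, we erase the nonterminals that generate only $\varepsilon$, absorbing their weights into the rules.

Let $n$ be the total size of the two grammars. Put $c=k+1$ if both input grammars are $\varepsilon$-free. Otherwise put $c=k(K+1)$, where $K$ is the number of words of length at most $k$.

**Lemma 2** *Any $c$ consecutive symbols of a stack generate only words of length at least $k$.*

**Proof** In the $\varepsilon$-free case, at most one of these symbols generates $\varepsilon$. In general, let $Y_1\cdots Y_j\gamma$ be a stack in which every $Y_i$ generates $\varepsilon$. Choose nonempty $v_i\in L(Y_i)$ and any $y\in L(\gamma)$. By Lemma 1(b), $k{:}v_iy$ is not in $\mathrm{First}(Y_{i+1}\cdots Y_j\gamma)$, a set that contains $k{:}v_{i'}y$ for all $i'>i$. So these $j$ words are distinct, and $j\le K$. ■

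A *straight-line program* (SLP) is an acyclic grammar with one rule per nonterminal. It represents a single word. Concatenations, factors and powers of such words have SLPs computable in polynomial time, with positions and exponents given in binary. We use three known results.

**Theorem 3** *Each of the following can be done in deterministic polynomial time.*

*(a) (Plandowski, 1994) Decide whether two SLPs represent the same word.*

*(b) (Agol et al., 2006) Given an integer interval and a list of translations between its subintervals, all in binary, count the classes of the equivalence relation that they generate.*

*(c) (Bach et al., 1993) Write given positive integers as products of powers of a common set of pairwise coprime integers.*

By (a) and binary search, we can compare represented words in our order. We store scalars as products of the input weights with integer exponents in binary. By (c), we can test two scalars for equality.

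**Lemma 4** *Let $\omega$ be a prefix of a stack and $|v|\le k+1$. In time polynomial in $n$, $k$ and $|\omega|$, we can decide whether $L(\omega)$ has a word beginning with $v$. If it has, we can compute an SLP for the least such word, its weight, and the stack just after any specified shift in its derivation from $\omega$. That stack has at most $|\omega|+O(k^2n^2)$ symbols.*

**Proof** Binarize the rules and $\omega$, and apply the triple construction with the automaton for $v\Sigma^*$. A concatenation is monotone in each argument and is at least as large as each argument. So the algorithm of Knuth (1977) finds the least word of every triple, using comparisons of SLPs. It gives the derivation as an acyclic graph with one node per triple, and rule counts follow by dynamic programming.

The stack after a shift consists of the right siblings along the path to the shifted letter, followed by the rest of $\omega$. This path repeats no triple, which gives the bound. ■

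Lemma 4 also solves our problem when one input language is empty, so we disregard that case.

## 3. Factorization of normal series

**Definition 5** A nonzero series $X$ is *normal* if $\partial_{\mathrm{lead}(X)}X=1$. The *normal part* of a nonzero series $X$ is

$$\nu(X)=X\,\bigl(\partial_{\mathrm{lead}(X)}X\bigr)^{-1}.$$

The following facts are immediate from (1).

- The series $\nu(X)$ is normal and has the same least word as $X$. If the words of $X$ form a prefix-free set, then $\nu(X)\propto X$.
- A product of normal series is normal. The only normal series of norm $0$ is $1$.
- If $X$ is normal and $m$ is a prefix of $\mathrm{lead}(X)$, then $\partial_mX$ is normal.
- If $X$ and $XZ$ are normal, then so is $Z=\partial_{\mathrm{lead}(X)}(XZ)$.

The normal part of a language need not be a language. For example, if $a<d$, then $\nu(a+ab+d)=a+d-db+dbb-\cdots$. Our algorithms never expand such a series.

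For normal $X,Y$ and an integer $R\ge1$, write

$$X\equiv_RY\iff\|X-Y\|\ge\|X\|+R.$$

Related series have the same least word, and $\equiv_R$ is an equivalence relation.

**Lemma 6** *For each $R\ge1$, there is a morphism $\lambda_R$ from the normal series to a free monoid with the following properties.*

*(a) $|\lambda_R(X)|=\|X\|$, and $X\equiv_RY$ implies $\lambda_R(X)=\lambda_R(Y)$.*

*(b) If $\lambda_R(X)$ is a prefix of $\lambda_R(Y)$, then $Y\equiv_RXZ$ for some normal $Z$.*

*(c) For $1\le R'\le R$, the morphism $\lambda_{R'}$ is $\lambda_R$ followed by a letter-to-letter map.*

**Proof** The identity $XZ-YZ'=(X-Y)Z+Y(Z-Z')$ shows that $\equiv_R$ is a congruence. Since norms add under products, $XZ\equiv_RYZ$ implies $X\equiv_RY$.

Suppose that $XZ\equiv_RYZ'$, where all four series are normal and $\|X\|\le\|Y\|$. Then $m=\mathrm{lead}(X)$ is a prefix of $\mathrm{lead}(Y)$, so $D=\partial_mY$ is normal. Applying $\partial_m$ lowers the norm of each side by exactly $|m|$, and the norm of their difference by at most $|m|$. Hence $Z\equiv_RDZ'$. It follows that $XDZ'\equiv_RYZ'$, and so $Y\equiv_RXD$.

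Call a congruence class *prime* if it has positive norm and is not a product of two classes of positive norm. Every class is a product of primes. If $X$ and $Y$ above are prime, then $D=1$, so the factorization is unique.

Send each prime $\pi$ to the word $(\pi,1)(\pi,2)\cdots(\pi,\|\pi\|)$. This defines $\lambda_R$ and gives (a). If $\lambda_R(X)$ is a prefix of $\lambda_R(Y)$, then the factorization of $X$ is a prefix of that of $Y$, which gives (b). For (c), send $(\pi,i)$ to the $i$-th letter of $\lambda_{R'}(\pi)$. This is well defined because $\equiv_R$ refines $\equiv_{R'}$. ■

## 4. LL(k) parsing via normal series

We now write every residual of a grammar as a product of normal series from a small set, so that reading a letter changes only the beginning of the product. For an unweighted SDG, the nonterminals and rules already do this.

**Definition 7** A *state* is a pair $(v,\gamma)$ such that $\gamma$ is a stack, $|v|\le k$ and $\partial_v[\gamma]\neq0$.

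Here $v$ has been read but not yet shifted. The initial state is $(\varepsilon,S)$.

**Lemma 8** *Let $(v,\gamma)$ be a state, let $vz\in L(\gamma)$, and let $y$ be a prefix of $z$. Write $vy=pv'$ with $|v'|=\min(k,|vy|)$. Let $\gamma'$ be the stack just after $p$ is shifted in the derivation of $vz$ from $\gamma$, or $\gamma$ itself if $p=\varepsilon$. Then $(v',\gamma')$ is a state, and $\partial_{v'}[\gamma']\propto\partial_{vy}[\gamma]$.*

**Proof** This is trivial if $p=\varepsilon$. Otherwise $|v'|=k$ and $v'\in\mathrm{First}(\gamma')$. By Lemma 1(a), $pv'w\in L(\gamma)$ iff $v'w\in L(\gamma')$. The weights of the two derivations differ by the fixed weight of the steps from $\gamma$ to $\gamma'$. ■

Put $U(\beta)=\partial_{\mathrm{lead}([\beta])}[\beta]$, an invertible series. The next lemma shows that the factor removed by normalization depends only on the last few symbols.

**Lemma 9** *Let $\alpha\beta$ be a prefix of a stack, with $\|[\alpha]\|\ge|v|$, $\partial_v[\alpha]\ne0$ and $\|[\beta]\|\ge k$. Then*

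$$\nu(\partial_v[\alpha\beta])\propto(\partial_v[\alpha\beta])\,U(\beta)^{-1}.$$

**Proof** By (1), the least word of $\partial_v[\alpha\beta]$ is $ub$, where $u=\mathrm{lead}(\partial_v[\alpha])$ and $b=\mathrm{lead}([\beta])$. Suppose that $vubz=xy$ with $x\in L(\alpha)$ and $y\in L(\beta)$. Then $x$ begins with $v$, so the minimality of $u$ gives $x=vue$ for some $e$.

Let $\alpha\beta\gamma$ be a stack and $s\in L(\gamma)$. We have $k{:}eys=k{:}b\in\mathrm{First}(\beta\gamma)$, so $e=\varepsilon$ by Lemma 1(b). Therefore $\partial_{vub}[\alpha\beta]\propto\partial_b[\beta]=U(\beta)$. ■

**Definition 10** A *tile* is a name of one of the following two kinds. Each tile has a series as its value.

- A *head* $H(v,\omega)$, where $|v|\le k$, the string $\omega$ is a prefix of a stack, $|\omega|\le2c$ and $\partial_v[\omega]\ne0$. Its value is $\nu(\partial_v[\omega])$.
- A *link* $D(\beta Y)$, where $\beta Y$ is a prefix of a stack and $|\beta|=c$. Its value is $U(\beta)[Y]U(\beta')^{-1}$, scaled so that $\mathrm{lc}=1$. Here $\beta'$ consists of the last $c$ symbols of $\beta Y$.

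For a word $\xi$ of tiles, $[\xi]$ is the product of their values and $\|\xi\|$ is its norm. Lemmas 2 and 9 give $\nu([\beta])\,[D(\beta Y)]=\nu([\beta Y])$. So this link is normal and has norm $\|[Y]\|$.

Let $\omega=Y_1\cdots Y_j$ be a prefix of a stack, with $|v|\le k$ and $\partial_v[\omega]\ne0$. Put $F(v,\omega)=H(v,\omega)$ if $j\le2c$. Otherwise put

$$F(v,\omega)=H(v,Y_1\cdots Y_{2c})\prod_{i=2c+1}^{j}D(Y_{i-c}\cdots Y_i).$$

By Lemma 9 the product telescopes, and $[F(v,\omega)]=\nu(\partial_v[\omega])$. If $(v,\gamma)$ is a state, we call $F(v,\gamma)$ a *state word*. Since $L(\gamma)$ is prefix-free,

$$[F(v,\gamma)]\propto\partial_v[\gamma].\tag{2}$$

If a state word has positive norm, then so has its head. Indeed, the head is either the whole word or has norm at least $2k-|v|\ge k$.

A *move* is a tuple $(\xi,a,\theta,\eta)$ such that

$$\|\xi\|>0\qquad\text{and}\qquad\partial_a[\xi]=\theta[\eta].$$

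Here $\xi$ is a word of tiles, $a\in\Sigma$, and $\theta$ is a positive scalar. The component $\eta$ is a word of tiles, or the symbol $0$ with value $0$.

**Lemma 11** *In time $n^{O(c)}$, we can list the tiles, their norms, and a set of moves with the following property. For every state word $\sigma$ of positive norm and every $a\in\Sigma$, there is a listed move $(\xi,a,\theta,\eta)$ with $\sigma=\xi\delta$, such that either $\eta=0$ or $\eta\delta$ is a state word.*

**Proof** There are $n^{O(c)}$ tiles, and Lemma 4 gives their norms.

Let $\sigma=F(v,\gamma)$, and write $\gamma=\omega\gamma_0$ with $|\omega|=\min(3c,|\gamma|)$. Put $\xi=F(v,\omega)$, so that $\sigma=\xi\delta$. Either $\gamma_0=\varepsilon$ or $\|[\omega]\|\ge3k$. In both cases $\|\xi\|>0$, and

$$\partial_v[\gamma]=(\partial_v[\omega])[\gamma_0],\qquad\partial_{va}[\gamma]=(\partial_{va}[\omega])[\gamma_0].$$

If $\partial_{va}[\omega]=0$, take $\eta=0$ and $\theta=1$.

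Otherwise, apply Lemma 8 with $y=a$. Use the least word of $L(\omega)$ beginning with $va$, followed by any word of $L(\gamma_0)$. At most one letter is shifted, and by Lemma 2 it comes from the first $c$ symbols. The new state is therefore $(v',\omega'\gamma_0)$, where $v'$ and $\omega'$ depend only on $(v,\omega,a)$. Moreover, if $\gamma_0\ne\varepsilon$, then $\omega'$ ends with the last $2c$ symbols of $\omega$. So the new state word is $\eta\delta$ with $\eta=F(v',\omega')$. Take

$$\theta=\mathrm{lc}(\partial_{va}[\omega])\,/\,\mathrm{lc}(\partial_v[\omega]).$$

In both cases (1) and (2) give $(\partial_a[\xi])[\delta]=\theta[\eta][\delta]$, and we cancel $[\delta]$. The move depends only on $(v,\omega,a)$. There are $n^{O(c)}$ such triples, and Lemma 4 computes each move. ■

## 5. The length of a shortest counterexample

We pool the tiles and moves of the two grammars. The *cost* of a move $\mu=(\xi,a,\theta,\eta)$ is

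$$\mathrm{cost}(\mu)=1+\|\eta\|-\|\xi\|\in\{0,1,2,\ldots,\infty\}.$$

It is the amount by which reading $a$ lengthens the shortest word that can still be completed.

Give each tile $X$ its own *positions* $(X,1),\ldots,(X,\|X\|)$. For a word $\xi$ of tiles, let $\mathrm{pos}(\xi)$ be the concatenation of their position sequences. An *equation* between two sequences of equal length identifies their corresponding positions. Two sequences *match* under a set of equations if they agree termwise in the equivalence relation generated by these identifications.

Algorithm 1 assumes that its two inputs are equal and derives the consequences in order of cost. The *level* of an equation is the value of $d$ when it is added. Costs are nonnegative, so $d$ never decreases.

---

**Algorithm 1:** length of a shortest counterexample

**Input:** state words $\sigma_1,\sigma_2$ and positive scalars $\theta_1,\theta_2$.

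**Output:** $\|\theta_1[\sigma_1]-\theta_2[\sigma_2]\|$.

1. If $\|\sigma_1\|\ne\|\sigma_2\|$ or $\theta_1\ne\theta_2$, return $\min(\|\sigma_1\|,\|\sigma_2\|)$.
2. Set $d:=0$ and add the equation $\mathrm{pos}(\sigma_1)=\mathrm{pos}(\sigma_2)$.
3. Examine each ordered pair of moves $\mu=(\xi,a,\theta,\eta)$, $\mu'=(\xi',a,\theta',\eta')$ with the same letter that has no key yet. If $\mathrm{pos}(\xi)$ matches a prefix of $\mathrm{pos}(\xi')$, give the pair the key $d+\min(\mathrm{cost}(\mu),\mathrm{cost}(\mu'))$.
4. If no unprocessed pair has a finite key, return $\infty$. Otherwise select an unprocessed pair $(\mu,\mu')$ of least key, mark it processed, and set $d$ to its key.
5. If $\mathrm{cost}(\mu)\ne\mathrm{cost}(\mu')$ or $\theta\ne\theta'$, return $\|\sigma_1\|+d$.
6. Let $\rho$ be the last $\|\xi'\|-\|\xi\|$ terms of $\mathrm{pos}(\xi')$. Add the equation $\mathrm{pos}(\eta')=\mathrm{pos}(\eta)\,\rho$ and go to Step 3.

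---

The two sides in Step 6 have equal length because the costs are equal.

An answer given in Step 1 is correct. If the two least words differ, the smaller is a word of only one series. If they coincide, their coefficients differ. From now on, assume that Step 1 is passed. Write the returned value as $\|\sigma_1\|+d^*$, where $d^*$ may be $\infty$.

**Lemma 12** $\|[\sigma_1]-[\sigma_2]\|\le\|\sigma_1\|+d^*$.

**Proof** Suppose not. Then $d^*$ is finite, and $[\sigma_1]\equiv_R[\sigma_2]$ for $R=d^*+1$.

For $r\ge1$, label each position $(X,i)$ with the $i$-th letter of $\lambda_r([X])$. Then $\mathrm{pos}(\xi)$ is labelled $\lambda_r([\xi])$. Call an equation *$r$-valid* if its two sides have the same labels. By Lemma 6(c), an $r$-valid equation is $r'$-valid for $1\le r'\le r$.

We show by induction along the run that every equation of level $d$ is $(R-d)$-valid and that Step 5 never returns. This contradicts the finiteness of $d^*$. The first equation is $R$-valid by Lemma 6(a).

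Consider a selected pair $(\mu,\mu')$ with costs $g,g'$. Its key is $d=d_0+\min(g,g')<R$, where $d_0$ was the current value when the key was assigned. All equations present at that time are $(R-d_0)$-valid. By Lemma 6(b), there is a normal $Z$ with

$$[\xi']\equiv_{R-d_0}[\xi]Z.$$

In particular, for every $r\le R-d_0$, the sequence $\rho$ is labelled $\lambda_r(Z)$. Applying $\partial_a$ gives

$$\|\theta'[\eta']-\theta[\eta]Z\|\ \ge\ \|\xi'\|-1+R-d_0\ =\ \|\xi'\|-1+\min(g,g')+(R-d).$$

The two terms on the left have norms $\|\xi'\|-1+g'$ and $\|\xi'\|-1+g$. Since $R-d\ge1$, the norm of their difference exceeds the smaller of these. Their shortest words and the coefficients of those words must therefore agree. Hence $g=g'$, $\theta=\theta'$ and $[\eta']\equiv_{R-d}[\eta]Z$. So Step 5 does not return, and the new equation is $(R-d)$-valid. ■

**Lemma 13** $\|[\sigma_1]-[\sigma_2]\|\ge\|\sigma_1\|+d^*$.

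**Proof** For $0\le e<d^*$, let $\sim_e$ denote matching under the equations of level at most $e$. Suppose that $\mathrm{pos}(\xi)$ matches a prefix of $\mathrm{pos}(\xi')$ under $\sim_e$, for moves $\mu,\mu'$ with the same letter. Then the pair receives a key at most $e+\min(\mathrm{cost}(\mu),\mathrm{cost}(\mu'))$, at the latest just after the last equation of level at most $e$ is added. Every pair with key less than $d^*$ is selected and passes Step 5.

Let $w$ be a word of $[\sigma_1]$ or of $[\sigma_2]$, with $|w|<\|\sigma_1\|+d^*$. We claim that, for each prefix $x$ of $w$, there are state words $\tau_1,\tau_2$ and a common scalar $\kappa>0$ with

$$\partial_x[\sigma_i]=\kappa[\tau_i]\quad(i=1,2),\qquad\mathrm{pos}(\tau_1)\sim_e\mathrm{pos}(\tau_2),$$

where $e=|x|+\|\tau_1\|-\|\sigma_1\|<d^*$. In particular, $\|\tau_1\|=\|\tau_2\|$.

The claim holds for $x=\varepsilon$. Suppose that it holds for $x$, and that $xa$ is a prefix of $w$. One of the two residuals has a nonempty word, so the common norm is positive. Lemma 11 gives moves $\mu_i=(\xi_i,a,\theta'_i,\eta_i)$ with $\tau_i=\xi_i\delta_i$.

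By symmetry, assume $\|\xi_1\|\le\|\xi_2\|$. Let $\rho$ be the last $\|\xi_2\|-\|\xi_1\|$ terms of $\mathrm{pos}(\xi_2)$. Then $\mathrm{pos}(\xi_1)$ matches a prefix of $\mathrm{pos}(\xi_2)$ under $\sim_e$, and

$$\mathrm{pos}(\delta_1)\sim_e\rho\,\mathrm{pos}(\delta_2).$$

For an index $i$ such that $w$ is a word of $[\sigma_i]$, we have

$$e+\mathrm{cost}(\mu_i)=|xa|+\|\eta_i\delta_i\|-\|\sigma_1\|\le|w|-\|\sigma_1\|<d^*.$$

So the pair $(\mu_1,\mu_2)$ passes Step 5. Its moves have the same scalar and the same finite cost $g$, and its equation has level at most $e+g$. Hence

$$\mathrm{pos}(\eta_1\delta_1)\sim_{e+g}\mathrm{pos}(\eta_1)\,\rho\,\mathrm{pos}(\delta_2)\sim_{e+g}\mathrm{pos}(\eta_2\delta_2).$$

This proves the claim for $xa$.

At $x=w$, the common norm is $0$, so $[\tau_1]=[\tau_2]=1$. Thus $w$ has the same coefficient in both series. ■

We now evaluate the time complexity.

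**Theorem 14** *Algorithm 1 is correct and runs in time polynomial in $n^c$ and the size of its input. Hence equivalence of two LL(k) grammars can be decided, and the length of a shortest counterexample computed in binary, in time $n^{O(c)}$. If a counterexample exists, this length is at most $n^{O(c)}(t+1)$, where $t$ is the thickness.*

**Proof** Correctness follows from Lemmas 12 and 13. Each of the $n^{O(c)}$ pairs of moves is selected at most once.

Number the positions consecutively, tile by tile. These numbers have polynomially many bits. Each side of an equation is a concatenation of polynomially many intervals. Cutting both sides at all interval boundaries turns the equation into polynomially many translations. Two sequences of equal length match iff adding the equation between them leaves the number of classes unchanged. So Theorem 3(b) performs every test in Step 3.

To compare the grammars, take $\sigma_i=F(\varepsilon,S_i)$ and $\theta_i=\mathrm{lc}([S_i])$.

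For the last assertion, each selection increases $d$ by at most the largest finite cost. A finite cost is at most $1+\|\eta\|$. The stack bound of Lemma 4 shows that $\|\eta\|\le n^{O(c)}(t+1)$. ■

## 6. Construction of a shortest counterexample

Suppose that the grammars are inequivalent, and let $\ell$ be the length of a shortest counterexample. Call a word $u$ *good* if it is a prefix of a shortest counterexample. With $E_u=\partial_u[S_1]-\partial_u[S_2]$, this means

$$|u|+\|E_u\|=\ell.$$

Given states and scalars for the two residuals, Algorithm 1 tests whether $u$ is good. If one residual is $0$, we need only the norm of the other.

Extending a good word letter by letter could take exponentially many steps. Instead, we follow the least word of the residuals as far as possible in one jump. Where a jump ends, the next part of the counterexample depends only on the two heads.

**Definition 15** A good word $u$ is *critical* if both residuals $\partial_u[S_i]$ are nonzero, they have the same nonempty least word with the same coefficient, and $ua$ is not good for the first letter $a$ of that word.

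**Lemma 16** *Let $u$ be critical. Write $\partial_u[S_i]=\kappa X_iZ_i$, where $X_i$ is the value of the head of a state word and $Z_i$ is the value of the rest. Suppose that $\|X_1\|\le\|X_2\|$. Put $m=\mathrm{lead}(X_1)$ and $C=X_1\,\partial_mX_2-X_2$. Then $C\ne0$ and*

$$M(E_u)=M(C)\,M(Z_2).$$

*The symmetric statement holds if $\|X_2\|<\|X_1\|$.*

**Proof** By (1), $\partial_mE_u=\kappa\bigl(Z_1-(\partial_mX_2)Z_2\bigr)$. Therefore

$$E_u=X_1\,\partial_mE_u+\kappa\,CZ_2.$$

The word $m$ is a nonempty prefix of the common least word, so $um$ is not good. Hence the first summand has norm $|m|+\|\partial_mE_u\|>\|E_u\|$. It follows that $E_u$ and $CZ_2$ have the same shortest words. ■

If the same pair of heads occurs twice, the counterexample can be completed at once.

**Lemma 17** *Let $u$ and $ux$ be critical, with $x\neq\varepsilon$ and with the same pair of heads. Take $C$ and $Z_2$ from Lemma 16 for $u$. Let $y$ be the prefix of $xxx\cdots$ of length $\ell-|u|-\|Z_2\|$. Then $u\,y\,\mathrm{lead}(Z_2)$ is a shortest counterexample.*

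**Proof** By Lemma 16, $|y|=\|C\|$. The series $C$ is the same for $u$ and for $ux$. So for every word $p$ with $|p|\le\|C\|$,

$$up\text{ is good}\iff p\text{ is a prefix of a word in }M(C)\iff uxp\text{ is good}.$$

We show by induction on $|p|$ that $up$ is good for every prefix $p$ of $y$. If $|p|\le|x|$, then $up$ is a prefix of the good word $ux$. Otherwise $p=xp'$, where $p'$ is a shorter prefix of $y$. Then $up'$ is good, and hence so is $uxp'$.

Thus $y\in M(C)$, and $y\,\mathrm{lead}(Z_2)\in M(E_u)$ by Lemma 16. ■

Algorithm 2 keeps a good word $u$ as an SLP. For each nonzero residual $\partial_u[S_i]$, it also keeps a state and the scalar $\mathrm{lc}(\partial_u[S_i])$.

---

**Algorithm 2:** a shortest counterexample

**Input:** two inequivalent LL(k) grammars.

**Output:** an SLP for a shortest counterexample.

1. Compute $\ell$ by Algorithm 1 and set $u:=\varepsilon$.
2. Let $z$ be the least word that is a word of either residual. If its coefficients in the two residuals differ, output $uz$ and stop.
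3. By binary search, find the longest prefix $z'$ of $z$ such that $uz'$ is good. Set $u:=uz'$.
4. If the current pair of heads was recorded earlier, output the word given by Lemma 17 and stop. Otherwise record the pair, together with $u$ and its states.
5. Find a letter $a$ such that $ua$ is good, set $u:=ua$, and go to Step 2.

---

**Theorem 18** *Given two LL(k) grammars of total size $n$ with positive rational weights, a deterministic algorithm either reports that they are equivalent or outputs an SLP for a shortest counterexample. It takes time $n^{O(k)}$ for $\varepsilon$-free grammars over any alphabet, and in particular polynomial time for SDGs. For arbitrary LL(k) grammars, it takes polynomial time when $k$ and the alphabet are fixed.*

**Proof** Theorem 14 decides equivalence. In the inequivalent case, run Algorithm 2. The word $u$ is always good. An output in Step 2 is correct because neither residual has a word shorter than $z$.

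If Step 2 does not stop, then $z$ is the least word of both residuals, with the same coefficient. After Step 3, the same holds for the unread part of $z$. This part is nonempty, since otherwise the two residuals would be the same scalar and $u$ would not be good. So $u$ is critical. It follows that Lemma 17 applies in Step 4. Also $E_u(\varepsilon)=0$, so the letter required in Step 5 exists.

There are $n^{O(c)}$ pairs of heads, and hence at most that many rounds. Lemma 4 and Theorem 3 perform Step 2. For any prefix of $z$, Lemmas 4 and 8 give both new states, and the scalars do not change. Step 5 uses the moves of Lemma 11.

Each round lengthens the stacks by $O(k^2n^2)$ symbols, so they always have length $n^{O(c)}$. Consequently, all word lengths and exponents have $n^{O(c)}$ bits, and each binary search makes $n^{O(c)}$ calls to Algorithm 1. Each round appends to $u$ one word with an SLP of size $n^{O(c)}$ and one letter. The final output needs at most one further power and a constant number of factors and concatenations.

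The total time is therefore $n^{O(c)}$. Deleting the endmarker gives a shortest counterexample for the original grammars. ■

## 7. Conclusion

For an equivalence query between simple deterministic grammars, the thickness is only the cost of writing the answer. A shortest counterexample has a description of polynomial size, and this description can be found in polynomial time. The same holds for $\varepsilon$-free grammars with any fixed lookahead, and for the example distributions defined by their probabilistic versions.

The algorithm cannot choose which grammar generates the counterexample. This is unavoidable, because inclusion of simple deterministic languages is undecidable (Friedman, 1976). Two questions are not settled here. For $k\ge2$, can the exponent be made independent of the alphabet when arbitrary $\varepsilon$-rules are allowed? For a fixed alphabet, can it be made independent of $k$?
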